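# Sample Complexity of Detecting Unobserved Common Causes: The Reichenbach Problem Has Exponent 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reichenbach problem asks whether two observed variables are independent, are linked by an additive noise model in one direction or the other, or share an unobserved common cause of arbitrary form. Kobayashi, Miyaguchi and Matsushima showed that their method CLOUD solves it in the limit of infinite data. This paper determines how much data the problem requires. For variables with $m$ values and a fixed small tolerance, the minimax sample complexity is $m^{5/4}$ up to logarithmic factors. The upper bound needs no assumption on the marginals, the causal function, the noise or the confounder. In contrast, $O(m\log m)$ samples suffice when confounding is excluded in advance, and CLOUD needs $\Omega(m^2)$. Checking an additive noise model is therefore polynomially harder than learning it, and polynomially easier than learning the joint distribution.

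## 1 Introduction

Most methods that infer a causal direction from observational data assume that there is no unobserved common cause. This assumption, called causal sufficiency, can rarely be guaranteed. One would like to let the data decide it.

Kobayashi et al. (2022, 2024) formalized this wish as the *Reichenbach problem*. It is the choice among four models for a pair $(X,Y)$: independence, a cyclic additive noise model in either direction, and confounding. The distinctive feature of their formulation is that the confounder is unrestricted, so the fourth model contains every joint distribution. Their method CLOUD compares normalized maximum likelihood (NML) codelengths, and they analyzed its consistency for a fixed number of categories or bins.

Consistency does not tell us what this freedom from assumptions costs. If each variable has $m$ values, a direct causal model is described by $O(m)$ parameters, whereas the confounded model has about $m^2$. The cost of detection could lie at either scale.

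We show that it lies at neither. For a fixed small tolerance, the sample sizes are as follows.

| Task | Samples | Source |
|---|---|---|
| Testing independence | $\Theta(m)$ | known |
| Choosing a model under causal sufficiency | $O(m\log m)$ | Proposition 4 |
| Reichenbach problem, best possible method | $O(m^{5/4}\log^5 m)$ and $\Omega(m^{5/4})$ | Theorems 1 and 2 |
| Reichenbach problem, CLOUD | $\Omega(m^2)$ | Theorem 3 |

The exponent comes from spikes in the noise distribution. A spike may be too light to reveal the value of the causal function, and still produce as many repeated observations as a strong confounder does. The two explanations can agree in all moments up to order three. We prove that an appropriate statistic of order four always separates them.

Section 2 defines the problem and collects standard tools. Section 3 discusses earlier work. Section 4 presents the method, and Section 5 proves the main theorems. Section 6 concludes. Three supporting propositions are proved in the appendices.

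## 2 Preliminaries

### 2.1 Structural Causal Models

Let $X$ and $Y$ take values in finite abelian groups $\mathcal X$ and $\mathcal Y$, each of order at most $m$. Cyclic groups give the setting of CLOUD. For a function $\phi$ on a group, write $\tau_g\phi(y)=\phi(y-g)$.

The assignment $Y=f(X)+E_Y$, with $E_Y$ independent of $X$, induces the model
$$M_\to=\{P:\ P(x,y)=p(x)\,q(y-f(x))\text{ for some }p,q,f\}.$$
Define $M_\gets$ symmetrically. Let $M_\perp$ be the set of product distributions and $M_{\rm conf}$ the set of all distributions. We allow constant functions, so $M_\perp\subset M_\to\cap M_\gets$. We call the conditional law $P_x$ of $Y$ given $X=x$ a *row* of $P$.

We use the distances $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. They satisfy $H^2/2\le\mathrm{TV}\le H$. Unmarked norms are Euclidean, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

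### 2.2 Reichenbach Problem with Finitely Many Samples

Kobayashi et al. (2024) regard the smallest model containing $P$ as the true one. With finitely many samples, a tolerance is necessary. Give $M_\perp$ rank 0, the two direct models rank 1, and $M_{\rm conf}$ rank 2.

**Definition.** An answer $M$ is *$\varepsilon$-correct* for $P$ if $\mathrm{TV}(P,M)<\varepsilon$ and no model of lower rank contains $P$. A possibly randomized rule *solves the Reichenbach problem with tolerance $\varepsilon$ from $n$ samples* if, for every $P$, its answer on $n$ i.i.d. samples from $P$ is $\varepsilon$-correct with probability at least $2/3$.

Thus a rule must not report a confounder when a direct model holds. It must report one when both direct models are at distance at least $\varepsilon$.

### 2.3 Statistical Tools

**Fact 1** (Birgé 2006; Baraud et al. 2017). Let $\mathcal Q$ be a finite family of distributions and $0<\xi\le1/2$. From $n$ samples of any $P$, one can select $\hat Q\in\mathcal Q$ such that, with probability at least $1-\xi$,
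$$H^2(P,\hat Q)\le C\Big(\min_{Q\in\mathcal Q}H^2(P,Q)+\frac{\log(|\mathcal Q|/\xi)}n\Big).$$

We apply this to nets. Rounding $p$ and $q$ and listing all $f$ shows that $M_\to$ contains a Hellinger $\delta$-net of size $\exp(O(m\log(m/\delta)))$. The same holds for $M_\gets$.

**Fact 2** (median of means; see Lugosi and Mendelson 2019). Split i.i.d. copies of a variable with variance at most $v$ into at least $8\log(1/\xi)$ blocks of size $B$. With probability at least $1-\xi$, the median of the block averages is within $2\sqrt{v/B}$ of the mean.

**Fact 3** (Acharya et al. 2015; Diakonikolas and Kane 2016). From $O(m/\varepsilon^2)$ samples, one can distinguish $P\in M_\perp$ from $\mathrm{TV}(P,M_\perp)\ge\varepsilon$ with error probability at most $0.1$.

## 3 Existing Work

### 3.1 Causal Discovery

Cyclic additive noise models were introduced by Peters et al. (2011). Kpotufe et al. (2014) proved the consistency of direction inference for continuous additive noise models. Kaltenpoth and Vreeken (2019) and Que et al. (2026) detect confounding by codelength under Gaussian or Gaussian process models. Jamshidi et al. (2025) give finite-sample guarantees under hidden confounding, using interventional distributions. None of these works gives a minimax rate for the Reichenbach problem.

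### 3.2 Distribution Testing

Membership in $M_\to$ means that all rows are translates of one distribution. Without the translations, this is independence testing, or equivalently the testing of a collection of distributions for equality (Levi et al. 2013). Its complexity at fixed tolerance is $\Theta(m)$.

One can also test the independence of $X$ and $Y-f(X)$ for each of the $m^m$ functions $f$. With the high-confidence test of Diakonikolas et al. (2021), this takes $O(m^{3/2}\sqrt{\log m})$ samples. To our knowledge, these two bounds are the best that follow directly from earlier work.

Acharya et al. (2015) test a model by first learning it in $\chi^2$ divergence. Fact 1 gives only Hellinger accuracy, which in general does not suffice for that approach (Daskalakis et al. 2018). Section 4 overcomes this obstacle for additive noise models.

Our lower bound combines the random signs of Paninski (2008) with moment matching, as in Valiant (2011). Translation-invariant moments also govern estimation in multi-reference alignment (Bandeira et al. 2020). Comparing candidates through median-of-means estimates is a standard device (Lugosi and Mendelson 2019). The new ingredients here are the masked fourth-order statistic, the procedure that learns its mask, and the matching hard instance.

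## 4 Proposed Method

We construct a test that accepts if $P\in M_\to$ and rejects if $\mathrm{TV}(P,M_\to)\ge\varepsilon$. Fix $\varepsilon\in(0,1)$. Since $m$ is only an upper bound on the group orders, we may assume that it is large in terms of $\varepsilon$. Put
$$\kappa=c_0\varepsilon^5,\qquad \lambda=m^{1/4},\qquad \eta=\kappa/\lambda,\qquad J=\lceil4\log_2m\rceil,$$
where $c_0$ is a small absolute constant, chosen last. Every step uses fresh data.

### 4.1 Model

We first align the rows as well as the data allow. Let $\delta^2=c_1\eta\kappa^2/\log^4m$, with $c_1$ a small absolute constant.

1. From $O(m\log m/\varepsilon)$ samples, form the set $\mathcal X_0$ of values with empirical frequency at least $\varepsilon/(4m)$.
2. Apply Fact 1, with $O(m\log m/\delta^2)$ samples, to a $c\delta$-net of $M_\to$. Let $\hat q$ be the noise distribution of the selected element.
3. For each $x\in\mathcal X_0$, apply Fact 1 with $O(\log m/\delta^2)$ samples from $P_x$ to select a translate $\tau_{\hat f(x)}\hat q$.

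Let $\rho(g)=H(\tau_g\hat q,\hat q)$. Let $\mu$ be the distribution on $\mathcal Y$ proportional to $\exp(-\kappa\rho(g)/(2J\delta))$, and let $u$ be uniform on $\mathcal Y$. Define
$$r_0=\sum_g\mu(g)\,\tau_g\hat q,\qquad r=\frac{r_0+u}2,\qquad \theta_x=\frac{\tau_{-\hat f(x)}P_x+u}2 .$$
The reference distribution $r$ is known, and $r\ge1/(2m)$. A sample from $P_x$ yields a sample from the aligned row $\theta_x$. Set
$$\ell_x=\frac{\theta_x}r,\qquad \psi_x=\frac{\theta_x-r}{\sqrt r},\qquad a_x=1+\|\psi_x\|^2=\sum_y\frac{\theta_x(y)^2}{r(y)} .$$
Let $p$ be the marginal of $X$, and let $\mathbb E_x$ denote the average over $x\sim p(\cdot\mid\mathcal X_0)$.

**Proposition 1** (Aligned rows). *With probability at least $0.99$, we have $p(x)\ge\varepsilon/(8m)$ on $\mathcal X_0$, $p(\mathcal X_0)\ge1/2$, and the following.*

*(a) If $\mathrm{TV}(P,M_\to)\ge\varepsilon$, then $\mathbb E_x\mathrm{TV}(\theta_x,r)\ge\varepsilon/4$.*

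*(b) If $P\in M_\to$, there are a distribution $q$ and shifts $g_x$ such that, for all $x\in\mathcal X_0$,*
$$\theta_x=\tau_{g_x}q,\qquad H^2(\theta_x,r)\le\eta,\qquad e^{-\kappa/J}\le\frac{\tau_{g_x}r}{r}\le e^{\kappa/J}. \tag{1}$$
*Moreover, with $S=\{y:q(y)>\lambda r(y)\}$ and $a=\sum_yq(y)^2/r(y)\ge1$,*
$$r(S)\le\frac{4\kappa}{\sqrt m},\qquad \sum_{y\notin S+g_x}\psi_x(y)^2\le5\kappa,\qquad e^{-\kappa}\le\frac{a_x}a\le e^\kappa,\qquad \max(a,a_x)\le\sqrt m. \tag{2}$$

The proof is in Appendix A. Under a direct model, each residual $\psi_x$ is thus concentrated on an unknown translate of one set $S$ of at most $8\kappa\sqrt m$ spikes. Two spikes in the same row differ by an element of $S-S$, whatever the translate. We will mask these differences and test whether anything remains.

### 4.2 Algorithm

**Batches.** A *batch from row $x$* consists of independent counts $N_i(y)\sim\mathrm{Poi}(\lambda\theta_x(y))$, for $y\in\mathcal Y$ and $i=1,\dots,4$. A *random batch* first draws $x\sim p(\cdot\mid\mathcal X_0)$. Put
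$$Z_i=\frac{N_i/\lambda-r}{\sqrt r}.$$
Given $x$, the variables $Z_i(y)$ are independent, with mean $\psi_x(y)$ and variance $\ell_x(y)/\lambda$. Hence
$$A=1+\langle Z_1,Z_3\rangle,\qquad A'=1+\langle Z_2,Z_4\rangle$$
are conditionally independent unbiased estimates of $a_x$.

**Masks.** A *mask* is a function $R:\mathcal Y\to[0,\infty)$. It gives a pair $(y,y')$ the weight
$$w_R(y,y')=\min\Big\{1,\Big(\frac{r(y')}{R(y'-y)}\Big)^J\Big\},$$
which is $1$ if $R(y'-y)=0$. A weight below $1$ forces $r(y')<R(y'-y)$. Therefore
$$r\big(\{y':w_R(y,y')<1\}\big)\le\|R\|_1\quad\text{for every }y. \tag{3}$$
Using entrywise multiplication by $w_R$, define
$$\Psi_x=w_R\cdot(\psi_x\otimes\psi_x),\qquad W=w_R\cdot(Z_1\otimes Z_2),\qquad W'=w_R\cdot(Z_3\otimes Z_4).$$
Then $\langle W,W'\rangle$ is an unbiased estimate of the *unmasked energy* $T_x(R)=\|\Psi_x\|^2$.

**Templates.** A *template* is a function $h=v/\sqrt r$ such that $r(\operatorname{supp}v)\le4\kappa/\sqrt m$ and every nonzero value of $v$ is a power of $2$ in $[1/m,1]$. Its support has at most $8\kappa\sqrt m$ points, so there are $\exp(O(\sqrt m\log m))$ templates.

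The group $\mathcal Y$ acts on pairs by $(y,y')+g=(y+g,y'+g)$. Let $\Pi_{h,R}$ be the orthogonal projection of $\mathbb R^{\mathcal Y^2}$ onto the span of all translates of $w_R\cdot(h\otimes h)$.

**Algorithm 1** (Test of $M_\to$). Steps 2–4 use medians of means, and Steps 3–5 use random batches. The constants $C$ and $C_2$ are sufficiently large.

1. *Align* the rows as in Section 4.1.

2. *Screen.* For each $x\in\mathcal X_0$, estimate $a_x$ through $A$, using $C\log m$ blocks of $C$ batches from row $x$. Reject if some estimate exceeds $2\sqrt m$.

3. *Mask the large spikes.* For each $d\in\mathcal Y$ and each value $s$ taken by $r$, let $\hat K(d,s)$ estimate the mean of
$$\sum_{y:\,r(y+d)\ge s}\frac{Z_1(y)Z_2(y+d)}{\sqrt{r(y)r(y+d)}},$$
using $C\log m$ blocks of size $Cm$. Let $R_0(d)$ be the largest $s$ with $\hat K(d,s)\ge2m^{3/4}$, or $0$ if there is none. Reject if $\|R_0\|_1>\kappa$.

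4. *Mask the remaining spikes.* Each template $h$ defines a candidate mask
$$R_h(d)=4R_0(d)+2\sum_{y:\ y,\,y+d\in\operatorname{supp}h}r(y+d).$$
For every template $h$ and every candidate mask $R$, let $\hat Q(h,R)$ estimate the mean of $\langle W,\Pi_{h,R}W'\rangle$. Use the same $C\sqrt m\log m$ blocks of size $C\sqrt m/\kappa^2$ for all pairs. Let $\hat R$ be a candidate minimizing $\max_h\hat Q(h,R)$.

5. *Decide.* With the mask $\hat R$, let $\hat E_1,\hat E_2,\hat T$ be the averages of $A$, $AA'$, $\langle W,W'\rangle$ over $Cm/\kappa^2$ batches. Accept if and only if
$$\hat E_2\le(1+C_2\kappa)\hat E_1^2\quad\text{and}\quad\hat T\le C_2\kappa\hat E_1.$$

For any $P$, if Step 3 does not reject, every candidate mask satisfies
$$\|R_h\|_1\le4\kappa+2\,|\operatorname{supp}h|\;r(\operatorname{supp}h)\le4\kappa+64\kappa^2\le5\kappa. \tag{4}$$

The next two propositions assume that $P\in M_\to$ and that (1) and (2) hold. They are proved in Appendices B and C.

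**Proposition 2** (Large spikes). *With probability at least $0.99$, Step 3 does not reject, and for all $R\ge4R_0$, $x\in\mathcal X_0$ and $d\in\mathcal Y$,*
$$\sum_y\big(w_R(y,y+d)^2\,\ell_x(y)\,\ell_x(y+d)\big)^2\le Cm^{3/2}. \tag{5}$$

**Proposition 3** (Remaining spikes). *If the conclusion of Proposition 2 holds, then with probability at least $0.99$ we have $T_x(\hat R)\le C\kappa a$ for all $x\in\mathcal X_0$.*

## 5 Theoretical Analysis of the Sample Complexity

### 5.1 Upper Bound

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $m\ge2$ and all abelian groups of order at most $m$, the Reichenbach problem can be solved with tolerance $\varepsilon$ from $C_\varepsilon m^{5/4}\log^5m$ samples.*

*Proof.* Run the test of Fact 3, then Algorithm 1 for $M_\to$, then Algorithm 1 for $M_\gets$. Output the first model accepted, or $M_{\rm conf}$ if none is. The answer is $\varepsilon$-correct unless some test rejects a member of its model or accepts a distribution at distance at least $\varepsilon$. It therefore suffices to bound the error probability of Algorithm 1 by $0.1$.

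**Number of samples.** Fitting $\hat q$ takes $O_\varepsilon(m\lambda\log^5m)$ samples. The algorithm also needs $O_\varepsilon(\lambda\log^5m)$ draws from each retained row and $O_\varepsilon(m\log m)$ random batches. The row indices of these batches are obtained by rejection sampling from separate observations.

Since $p(x)\ge\varepsilon/(8m)$ on $\mathcal X_0$, Chernoff bounds show that the total demand on every row $x$ is $O_\varepsilon(p(x)m\lambda\log^5m)$ with high probability. By Chernoff bounds again, a reserve of $O_\varepsilon(m\lambda\log^5m)$ observations, sorted by $X$, meets all demands with probability $0.99$. We may thus analyze the algorithm with unlimited access to the rows. We condition on the conclusion of Proposition 1.

**Accuracy of Steps 2 and 5.** Given $x$, the variables $U(y)=Z_1(y)Z_3(y)$ are independent with means $\psi_x(y)^2$. Since $\sum_y\ell_x(y)^2\le2ma_x$,
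$$\operatorname{Var}(A\mid x)=\sum_y\Big(\frac{2\psi_x(y)^2\ell_x(y)}\lambda+\frac{\ell_x(y)^2}{\lambda^2}\Big)\le\frac{2a_x\sqrt{2ma_x}}\lambda+\frac{2ma_x}{\lambda^2}\le4a_x(a_x+\sqrt m).$$
By Fact 2, with probability $0.99$ every estimate in Step 2 has error at most $(a_x+\sqrt m)/10$. On this event, Step 2 passes if $P\in M_\to$, by (2). For any $P$, passing implies $a_x\le3\sqrt m$ for all $x\in\mathcal X_0$.

In that case $\mathbb E[A^2\mid x]\le20\sqrt m\,a_x$, and hence $\mathbb E[(AA')^2\mid x]\le400ma_x^2$. With $U'=Z_2Z_4$, we also have
$$\langle W,W'\rangle=\sum_{y,y'}w_R(y,y')^2\,U(y)U'(y').$$
All moments $\mathbb E[U(y)U(\tilde y)\mid x]$ are nonnegative, so replacing the weights by $1$ can only increase the second moment of this sum. That moment is therefore also at most $400ma_x^2$.

Write $\bar a=\mathbb E_xa_x$ and $\tilde a=(\mathbb E_xa_x^2)^{1/2}\ge1$. By Chebyshev's inequality, with probability $0.99$,
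$$|\hat E_1-\bar a|,\quad|\hat E_2-\tilde a^2|,\quad|\hat T-\mathbb E_xT_x(\hat R)|\ \le\ \kappa\tilde a. \tag{6}$$

**In case of $P\in M_\to$.** Step 3 passes by Proposition 2. By (2), (6) and Proposition 3,
$$\hat E_1=(1+O(\kappa))a,\qquad\hat E_2=(1+O(\kappa))a^2,\qquad\hat T\le C\kappa a.$$
The test accepts if $C_2$ is a sufficiently large absolute constant.

**In case of $\mathrm{TV}(P,M_\to)\ge\varepsilon$.** Suppose the test accepts. By (6),
$$(1-\kappa)\tilde a^2\le(1+C_2\kappa)(\bar a+\kappa\tilde a)^2,$$
so $\tilde a\le(1+C\kappa)\bar a$. Together with the second acceptance condition, this gives
$$\operatorname{Var}_x(a_x)\le C\kappa\bar a^2,\qquad\mathbb E_xT_x(\hat R)\le C\kappa\bar a. \tag{7}$$

By Proposition 1(a), the rows with $\mathrm{TV}(\theta_x,r)\ge\varepsilon/8$ have probability at least $\varepsilon/8$. Fix such a row and any $y$. The deficit $(r-\theta_x)_+$ has total mass at least $\varepsilon/8$ and is bounded by $r$. By (3) and (4), it has mass at least $\varepsilon/8-5\kappa\ge\varepsilon/16$ on $\{y':w_{\hat R}(y,y')=1\}$. The Cauchy–Schwarz inequality gives
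$$\sum_{y'}w_{\hat R}(y,y')^2\psi_x(y')^2\ge\beta:=(\varepsilon/16)^2.$$
In particular $\|\psi_x\|^2\ge\beta$, so that $T_x(\hat R)\ge\beta\|\psi_x\|^2\ge\beta^2a_x/2$.

By (7) and Chebyshev's inequality, the rows with $a_x<\bar a/2$ have probability at most $C\kappa\le\varepsilon/16$. Therefore
$$\mathbb E_xT_x(\hat R)\ge\tfrac14(\varepsilon/16)^5\,\bar a.$$
This contradicts (7) when $c_0$ is small.

In each case, the exceptional events have total probability below $0.1$. ∎

### 5.2 Lower Bound

**Theorem 2.** *There are constants $c>0$ and $m_0$ such that, for $m\ge m_0$ and $\varepsilon\le1/50$, no rule solves the Reichenbach problem on $(\mathbb Z/m\mathbb Z)^2$ with tolerance $\varepsilon$ from at most $cm^{5/4}$ samples. This holds even if $X$ is known to be uniform and the rule only has to say whether the answer is $M_{\rm conf}$.*

*Proof.* Let $P(x,y)=P_x(y)/m$, where the rows are drawn independently from one of two priors. Let $u$ be uniform, let $\mathbf 1_g$ be the point mass at a uniformly random $g$, and put $\alpha=1/(2\sqrt m)$.

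Under the *direct prior*, a row is $u+\alpha(\mathbf 1_g-u)$. All rows are translates of one another, so $P\in M_\to$.

Under the *confounded prior*, a row is:

- with probability $1/2$, the *sign row* $y\mapsto(1+\sigma_y-\bar\sigma)/m$, where the $\sigma_y=\pm\frac12$ are independent and fair, and $\bar\sigma$ is their average;
- with probability $1/8$, the row $u+2\alpha(\mathbf 1_g-u)$;
- with probability $3/8$, the row $u$.

**The confounded prior is far from both direct models.** With probability $1-o(1)$ there are at least $m/3$ sign rows. Condition on their positions, and fix a distribution $P'$. Call a cell of a sign row *discrepant* if
$$|1+\sigma_{xy}-m^2P'(x,y)|\ge1/2.$$
The cells are discrepant independently, each with probability at least $1/2$. So, except with probability $e^{-cm^2}$, at least $m^2/9$ cells are discrepant.

Take a union bound over a $1/200$-net of $M_\to\cup M_\gets$, which has size $e^{O(m\log m)}$. Also, with probability $1-o(1)$, every sign row has $|\bar\sigma|\le1/20$. Each net point is then at total variation distance at least $\frac12\cdot\frac19\cdot\frac9{20}=\frac1{40}$ from $P$. Hence, with probability $1-o(1)$,
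$$\mathrm{TV}(P,M_\to\cup M_\gets)\ge1/50. \tag{8}$$

**The samples are nearly indistinguishable.** A rule can ignore data, so we may take $n=\lfloor cm^{5/4}\rfloor$. Draw $\mathrm{Poi}(2n)$ samples, which is at least $n$ with probability $1-o(1)$. The count vectors of the rows are then i.i.d. under either prior.

Put $\nu=2n/m$. Given a row $\theta$, its count vector has probability generating function
$$F_0(z)\exp\Big(\nu\sum_y(\theta(y)-u(y))z_y\Big),\qquad F_0(z)=\exp\Big(\frac\nu m\sum_y(z_y-1)\Big).$$
Measure a power series by the sum of the absolute values of its coefficients. This norm is submultiplicative, and $F_0$ has norm $1$.

Let $v_g=z_g-\frac1m\sum_yz_y$, which has norm at most $2$. Let $V_k=\frac1m\sum_gv_g^k$, and note that $V_1=0$. Put $t=\nu\alpha\le1$. Under the direct prior, the averaged factor multiplying $F_0$ is
$$\frac1m\sum_ge^{tv_g}=1+\frac{t^2}2V_2+\frac{t^3}6V_3+O(t^4). \tag{9}$$
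For a sign row it is
$$\prod_y\cosh\Big(\frac{tv_y}{\sqrt m}\Big)=1+\frac{t^2}2V_2+O(t^4).$$
Indeed, the remainder has norm at most $\cosh(2t/\sqrt m)^m-1-2t^2\le e^{2t^2}-1-2t^2$. Under the confounded prior, the factor is therefore
$$\frac12\Big(1+\frac{t^2}2V_2\Big)+\frac18\Big(1+2t^2V_2+\frac{8t^3}6V_3\Big)+\frac38+O(t^4),$$
which equals (9) up to $O(t^4)$.

The two laws of one count vector thus differ by $O(t^4)$ in total variation. The laws of the whole sample differ by $O(mt^4)=O(n^4/m^5)$, which is below $0.01$ for small $c$.

A solving rule would output $M_{\rm conf}$ with probability at most $1/3+o(1)$ under the direct prior. By (8), it would do so with probability at least $2/3-o(1)$ under the confounded prior. This is a contradiction. ∎

**Remark.** For even $m$, the difficulty persists when the direct model has a clearly identifiable direction. Draw the $m$ rows on $\mathbb Z/(m/2)\mathbb Z$, and replace the outcome $Y'$ by $Y=2Y'+\mathbb I[0\le X<m/4]$. This invertible relabelling preserves indistinguishability, and the proof of (8) applies with half as many cells of twice the mass.

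The direct prior still lies in $M_\to$. It is now within $o(1)$ of a distribution in which $X$ given $Y$ is uniform on one quarter of its values for odd $Y$, and on three quarters for even $Y$. It is therefore at a constant distance from $M_\gets$, and so from $M_\perp$.

### 5.3 Comparison with Causal Sufficiency and with CLOUD

**Proposition 4.** *If $P\in M_\to\cup M_\gets$ is known in advance, then $O_\varepsilon(m\log m)$ samples suffice for an $\varepsilon$-correct answer with probability $2/3$.*

*Proof.* Output $M_\perp$ if the test of Fact 3 accepts. Otherwise, apply Fact 1 to the union of $c\varepsilon$-nets of the two direct models. With probability $0.9$, the selected element is at distance less than $\varepsilon$ from $P$. Output a direct model containing it. ∎

On $(\mathbb Z/m\mathbb Z)^2$, CLOUD outputs the model of shortest codelength. Two of its codelengths are (Kobayashi et al. 2024, Proposition 1)
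$$\mathcal L_\perp=n\hat H_X+n\hat H_Y+2\log\mathcal C(m,n),\qquad\mathcal L_{\rm conf}=n\hat H_{XY}+\log\mathcal C(m^2,n).$$
Here $\hat H$ denotes empirical entropy. The quantity $\mathcal C(K,n)$ is the sum of the maximized categorical likelihoods of all sequences of length $n$ over $K$ symbols.

**Theorem 3.** *For all sufficiently large $m$, all $\varepsilon\le1/50$ and all $n\le m^2/100$, CLOUD does not solve the Reichenbach problem with tolerance $\varepsilon$ from $n$ samples.*

*Proof.* By Theorem 2, we may assume $n>cm^{5/4}$. Let $X$ be uniform on $\lfloor m/2\rfloor$ values, each with a sign row. The proof of (8) applies with larger cell masses, so some choice of signs satisfies (8). For that $P$, the only $\varepsilon$-correct answer is $M_{\rm conf}$. Also $P(x,y)\le5/m^2$.

Every maximized likelihood is at least $n^{-n}$, so $\mathcal C(m^2,n)\ge(m^2/n)^n$. Writing $n_{xy}$ for the cell counts, we obtain
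$$\mathcal L_{\rm conf}\ge2n\log m-\sum n_{xy}\log n_{xy}\ge2n\log m-\sum n_{xy}(n_{xy}-1).$$
The last sum has mean at most $5n^2/m^2$. By Markov's inequality, it is at most $n/2$ with probability $0.9$.

Each type contributes at most $1$ to $\mathcal C(m,n)$, so $\mathcal C(m,n)\le(n+1)^m$. Hence
$$\mathcal L_\perp\le2n\log m-n\log2+2m\log(n+1).$$
Since $\log2>1/2$ and $m\log(n+1)=o(n)$, we have $\mathcal L_\perp<\mathcal L_{\rm conf}$ with probability at least $0.9$. CLOUD then misses the confounder, however it fits the causal functions. ∎

**Mixed and continuous cases.** At a fixed resolution, CLOUD's mixed and continuous models are histogram versions of the discrete ones. For histogram densities, the cell indices are sufficient statistics, and passing to them preserves total variation distance. Theorems 1 and 2 therefore also hold for these models, with $m$ bins per axis.

## 6 Conclusion

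The minimax sample complexity of the Reichenbach problem on $m$ categories is $m^{5/4}$ up to logarithmic factors. Dropping causal sufficiency thus costs a factor of about $m^{1/4}$. An unrestricted confounder can be detected when almost all cells of the contingency table are empty, a regime in which the NML comparison can miss it.

Several questions remain. The bounds differ by a factor of $\log^5m$, and the dependence on $\varepsilon$ is not optimized. The upper bound need not be sharp for alphabets of very different sizes. Finally, the method searches exponentially large families, and we do not know whether the exponent $5/4$ can be attained in polynomial time.

## Appendix A Proof of Proposition 1

By Chernoff bounds, with high probability every retained value has $p(x)\ge\varepsilon/(8m)$ and every discarded value has $p(x)\le\varepsilon/(2m)$. The discarded mass is then at most $\varepsilon/2$.

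### A.1 Far Case

Extend $\hat f$ arbitrarily to $\mathcal X$. The distribution $p(x)r_0(y-\hat f(x))$ lies in $M_\to$. Its distance from $P$ is at most $\varepsilon/2+2\,\mathbb E_x\mathrm{TV}(\theta_x,r)$. Since that distance is at least $\varepsilon$, part (a) follows.

### A.2 Direct Case

Write $P_x=\tau_{f(x)}q_0$. For any prescribed absolute constant $c'\in(0,1)$, Fact 1 lets us ensure that the selected $\hat P$ satisfies $H(P,\hat P)\le c'\delta$. Since $\sum_x\sqrt{p(x)\hat p(x)}\le1$,
$$\sum_{x,y}\sqrt{P\hat P}\ \le\ \max_g\sum_y\sqrt{(\tau_gq_0)\,\hat q}.$$
After translating $q_0$ and adjusting $f$ by a constant, we therefore have $H(q_0,\hat q)\le c'\delta$.

For small $c'$, Fact 1 and a union bound over the rows give $H(\tau_{g_x}q_0,\hat q)\le\delta$, where $g_x=f(x)-\hat f(x)$. Hence $\rho(g_x)\le2\delta$. With $q=(q_0+u)/2$, we have $\theta_x=\tau_{g_x}q$.

The function $\rho$ is symmetric and subadditive, so
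$$|\log\mu(g-g_x)-\log\mu(g)|\le\kappa/J\quad\text{for all }g.$$
As $\tau_{g_x}r_0=\sum_g\mu(g-g_x)\tau_g\hat q$, the ratio bound in (1) follows.

Let $s(g)=\kappa\rho(g)/(2J\delta)$. The normalizing constant of $\mu$ is at least $1$, because $s(0)=0$. Splitting at $s=4\log m$ gives $\sum_g\mu(g)s(g)^2\le C\log^2m$. By convexity of $H^2$,
$$H^2(r_0,\hat q)\le\sum_g\mu(g)\rho(g)^2\le C\delta^2\kappa^{-2}\log^4m=Cc_1\eta.$$
Mixing both arguments with $u$ does not increase $H$. For small $c_1$, the triangle inequality thus gives $H^2(\theta_x,r)\le\eta$ and $H^2(q,r)\le\eta$. This proves (1).

For (2), we use the pointwise implication
$$\theta>4r\ \Longrightarrow\ \theta\le4(\sqrt\theta-\sqrt r)^2. \tag{10}$$
It gives $q(S)\le4\eta$, and hence $r(S)\le4\eta/\lambda=4\kappa/\sqrt m$.

Outside $S+g_x$ we have $\ell_x\le2\lambda$ by (1). There,
$$\psi_x^2=(1+\sqrt{\ell_x})^2(\sqrt{\theta_x}-\sqrt r)^2\le5\lambda(\sqrt{\theta_x}-\sqrt r)^2,$$
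and these terms sum to at most $5\lambda\eta=5\kappa$.

On $S+g_x$ we have $\psi_x^2\le2m\theta_x^2$. Therefore
$$a_x\le1+5\kappa+2m(4\eta)^2\le\sqrt m/2.$$
Finally, $a_x=\sum_yq(y)^2/r(y+g_x)$ is within a factor $e^\kappa$ of $a$, by (1). ∎

## Appendix B Proof of Proposition 2

Put $b=m/\lambda=m^{3/4}$. Write $\ell_x-1=k_x+e_x$, where $k_x=\ell_x\,\mathbb I[\ell_x>4]$. Then $|e_x|\le3$ and $e_x^2\le9(\sqrt{\ell_x}-1)^2$. From (1), (10) and $r\ge1/(2m)$,
$$\sum_yk_x(y)r(y)\le4\eta,\qquad\|k_x\|_1\le8\kappa b,\qquad\|e_x\|^2\le18\kappa b.$$
In particular, $\ell_x\le b$. Define
$$K_x(d,s)=\sum_{y:\,r(y+d)\ge s}k_x(y)k_x(y+d),\qquad K=\mathbb E_xK_x .$$

### B.1 Accuracy of the Estimates

Given $x$, the statistic of Step 3 has mean
$$\sum_{y:\,r(y+d)\ge s}(\ell_x(y)-1)(\ell_x(y+d)-1).$$
This differs from $K_x$ by at most $6\|k_x\|_1+\|e_x\|^2\le b/10$.

The summands of the statistic are conditionally independent, and
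$$\mathbb E\big[Z_i(y)^2/r(y)\mid x\big]\le(\ell_x(y)-1)^2+2b\,\ell_x(y)\le3b\,(5+k_x(y)).$$
Its conditional variance is thus at most $9b^2(25m+10\|k_x\|_1+K_x)$. Since $K_x\le\|k_x\|_1^2\le b^2$, its squared conditional mean is at most $Cb^2(1+K_x)$. Its unconditional second moment is therefore at most
$$Cb^2(m+K)\le Cm(b+K)^2.$$

Apply Fact 2 with a union bound over at most $m^2$ pairs $(d,s)$. With probability $0.99$,
$$|\hat K-K|\le b/5+K/10\quad\text{for all }(d,s).$$
On this event, $\hat K\ge2b$ implies $K\ge b$, and $\hat K<2b$ implies $K\le3b$.

### B.2 Properties of the Mask

The first implication gives
$$bR_0(d)\le\mathbb E_x\sum_yk_x(y)k_x(y+d)r(y+d).$$
Summing over $d$ yields $b\|R_0\|_1\le8\kappa b\cdot4\eta$. Hence $\|R_0\|_1\le\kappa$, and Step 3 does not reject.

The second implication gives
$$\mathbb E_{x'}\sum_{y:\,r(y+d)>R_0(d)}k_{x'}(y)k_{x'}(y+d)\le3b. \tag{11}$$
Fix $x$ and $d$, and let
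$$I=\{y:\ \ell_x(y)>8,\ \ell_x(y+d)>8,\ r(y+d)>2R_0(d)\}.$$
For any $x'$, translation by $g_{x'}-g_x$ carries $\theta_x$ to $\theta_{x'}$. By (1), it changes $r$ by a factor of at most $2$. Each $y\in I$ thus corresponds to a distinct term in (11) of size at least $\ell_x(y)\ell_x(y+d)/4$. Consequently,
$$\sum_{y\in I}\ell_x(y)\ell_x(y+d)\le12b.$$

We now split the sum in (5) into three parts.

- The terms with $y\in I$ contribute at most $(12b)^2=144m^{3/2}$.
- The terms with $\min(\ell_x(y),\ell_x(y+d))\le8$ contribute at most $128\|\ell_x\|^2\le256ma_x\le256m^{3/2}$.
- In the remaining terms, $r(y+d)\le2R_0(d)\le R(d)/2$, so $w_R\le2^{-J}\le m^{-4}$. They contribute at most $1$ in total.

This proves (5). ∎

## Appendix C Proof of Proposition 3

On $S$, let $v^*$ be $q$ rounded down to a power of $2$. Put $v^*=0$ elsewhere. By (2), $h^*=v^*/\sqrt r$ is a template. For a candidate mask $R$, write
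$$\Phi_R=w_R\cdot(h^*\otimes h^*),\qquad\varphi_R=\|\Phi_R\|^2.$$

### C.1 The True Template Captures the Energy

Let $y\in S$. Since $\ell_x\ge2$ on $S+g_x$, (1) shows that $\psi_x(y+g_x)/h^*(y)$ lies between $e^{-\kappa}/2$ and $2e^\kappa$. Also by (1), translation by $g_x$ changes $w_R$ by a factor of at most $e^\kappa$. Hence
$$\tfrac15\Phi_R(z)\le\Psi_x(z+g_x)\le5\Phi_R(z)\qquad(z\in S\times S).$$

The translate of $\Phi_R$ by $g_x$ lies in the range of $\Pi_{h^*,R}$, and its inner product with $\Psi_x$ is at least $\varphi_R/5$. By (2), the part of $\Psi_x$ outside $(S+g_x)^2$ has squared norm at most $10\kappa a_x$. Thus, for every $x$ and every template $h$,
$$\|\Pi_{h^*,R}\Psi_x\|^2\ge\frac{\varphi_R}{25},\qquad\|\Pi_{h,R}\Psi_x\|^2\le T_x(R)\le25\varphi_R+11\kappa a. \tag{12}$$

### C.2 Second Moment of the Projected Statistic

Fix $x,h,R$ and omit them from the notation where convenient. The statistic $\langle W,\Pi W'\rangle$ has conditional mean $\|\Pi\Psi\|^2$. Its conditional second moment is $\|\Pi\Gamma\Pi\|_F^2$, where $\Gamma=\mathbb E[WW^\top\mid x]$ and $\|\cdot\|_F$ is the Frobenius norm.

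Since $\mathbb E[Z_iZ_i^\top\mid x]=\psi\psi^\top+\operatorname{diag}(\ell/\lambda)$, we have
$$\Gamma=\Psi\Psi^\top+\Gamma_1+\Gamma_2+\Delta.$$
Here $\Delta$ is diagonal, with entry $\Delta(z)=w(y,y')^2\ell(y)\ell(y')/\lambda^2$ at $z=(y,y')$. Moreover,
$$\Gamma_1=\sum_{y'}\frac{\ell(y')}\lambda\,\omega_{y'}\omega_{y'}^\top,\qquad\omega_{y'}(y,y'')=w(y,y')\psi(y)\,\mathbb I[y''=y'],$$
and $\Gamma_2$ is the analogous term with the two coordinates exchanged.

The first term of $\Gamma$ has Frobenius norm $T_x(R)$.

The vectors $\omega_{y'}$ are orthogonal. They satisfy $\|\omega_{y'}\|^2\le a_x$ and $\sum_{y'}\psi(y')^2\|\omega_{y'}\|^2=T_x(R)$. Using $\ell^2\le2+4m\psi^2$, we obtain
$$\|\Gamma_1\|_F^2=\frac1{\lambda^2}\sum_{y'}\ell(y')^2\|\omega_{y'}\|^4\le\sqrt m\,\big(2a_x^2+4a_xT_x(R)\big).$$
The same bound holds for $\Gamma_2$.

For $\Delta$ we use the projection. The range of $\Pi$ is invariant under translations, so $\Pi(z+g,z'+g)=\Pi(z,z')$. Also $\|\Pi\|_F^2=\operatorname{rank}\Pi\le|\mathcal Y|$. By the Cauchy–Schwarz inequality and (5),
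$$\|\Pi\Delta\Pi\|_F^2=\sum_{z,z'}\Pi(z,z')^2\,\frac1{|\mathcal Y|}\sum_g\Delta(z+g)\Delta(z'+g)\le\max_z\sum_g\Delta(z+g)^2\le\frac{Cm^{3/2}}{\lambda^4}=C\sqrt m.$$

Combining these bounds with (12) gives, for every $x$,
$$\mathbb E\big[\langle W,\Pi W'\rangle^2\mid x\big]\le C\sqrt m\,(a+\varphi_R)^2.$$

### C.3 Selection of the Mask

There are $\exp(O(\sqrt m\log m))$ pairs $(h,R)$. By Fact 2, with probability $0.99$ all of them satisfy
$$\big|\hat Q(h,R)-\mathbb E_x\|\Pi_{h,R}\Psi_x\|^2\big|\le\kappa(a+\varphi_R).$$

The candidate $R^*=R_{h^*}$ has $w_{R^*}\le2^{-J}$ on $S\times S$. Since $\|h^*\|^2\le a\le\sqrt m$, it follows that $\varphi_{R^*}\le m^{-7}$. By (12) and the choice of $\hat R$,
$$\frac{\varphi_{\hat R}}{25}-\kappa(a+\varphi_{\hat R})\le\max_h\hat Q(h,\hat R)\le\max_h\hat Q(h,R^*)\le13\kappa a.$$
For $\kappa\le1/50$, this gives $\varphi_{\hat R}\le700\kappa a$. By (12), $T_x(\hat R)\le C\kappa a$ for all $x\in\mathcal X_0$. ∎
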